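# A Short Proof of the Tight Bounds on Profile Redundancy and Distinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

The *redundancy* of a collection of distributions is the price, in bits or in log loss, of not knowing which member generated the data. The *profile* of a sample is the multiset of its symbol counts. Acharya, Das, and Orlitsky proved that the profiles of length-$n$ *i.i.d.* samples have redundancy between $0.3\,n^{1/3}$ and $n^{1/3}\log^2 n$, and can distinguish $2^{0.3n^{1/3}}$ distributions. We give a short, elementary proof of their theorem. For the upper bound, we replace the source by an empirical distribution, round it to a randomly shifted geometric grid, and apply Jensen's inequality. This bounds even the worst-case redundancy by $O(n^{1/3}\log^{4/3}n)$. For the lower bound, we pack the profiles themselves greedily, which also raises the constant from $0.3$ to $0.48$.

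## 1 Introduction

Compression, prediction, and hypothesis testing all become harder when the source is unknown, and one minimax quantity measures the difficulty in all three. When the alphabet is unrestricted and the names of the symbols are ignored, this quantity grows roughly as the cube root of the sample size. We show that this follows from one rounding argument and one counting argument.

### 1.1 Redundancy and distinguishability

Throughout, $\log$ has base 2 and $\ln$ has base $e$. Let $\mathcal P$ be a collection of distributions on a finite set $\mathcal X$. Its *expected* and *worst-case redundancies* are

$$\overline R(\mathcal P)\stackrel{\rm def}{=}\inf_Q\sup_{P\in\mathcal P}D(P\|Q),\qquad \hat R(\mathcal P)\stackrel{\rm def}{=}\inf_Q\sup_{P\in\mathcal P}\max_{x}\log\frac{P(x)}{Q(x)},$$

where $Q$ ranges over all distributions on $\mathcal X$ and $D(P\|Q)=\mathbb E_P\log\frac{P(X)}{Q(X)}$. Clearly $\overline R\le\hat R$.

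A subcollection $\mathcal S\subseteq\mathcal P$ is *$\epsilon$-distinguishable* if some map $f:\mathcal X\to\mathcal S$ satisfies $S(f(X)\ne S)\le\epsilon$ for every $S\in\mathcal S$. We write $M(\mathcal P,\epsilon)$ for the largest size of such a subcollection, and $h$ for the binary entropy function.

### 1.2 Patterns and profiles

Over a fixed alphabet of size $k$, length-$n$ *i.i.d.* sequences have redundancy about $\frac{k-1}{2}\log n$. Over an unrestricted alphabet their redundancy is infinite. One remedy [1, 11] is to encode only the *pattern*, in which symbols are numbered by first appearance. For example, the pattern of *banana* is $123232$.

The *profile* $\overline\varphi$ of a sequence is the multiset of the multiplicities of the symbols occurring in it. For *banana* it is $\{3,2,1\}$. An *i.i.d.* source gives equal probability to patterns that share a profile, so patterns and profiles have the same redundancy.

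Let $\Phi^n$ be the set of profiles of length-$n$ sequences. For a discrete distribution $P$, write

$$P(\overline x)=\prod_{t=1}^nP(x_t),\qquad P(\overline\varphi)=\sum_{\overline x\text{ with profile }\overline\varphi}P(\overline x).$$

We study the collection $\mathcal I_\Phi^n$ of all distributions on $\Phi^n$ obtained this way, from finite or infinite alphabets.

### 1.3 Previous results

Orlitsky, Santhanam, and Zhang [11] placed $\hat R(\mathcal I_\Phi^n)$ between $\Omega(n^{1/3})$ and $O(n^{1/2})$. For expected redundancy, Shamir outlined an upper bound of about $n^{0.4}$ [13] and proved a lower bound of $n^{1/3-o(1)}$ [14]. Garivier [7] raised the latter to $\Omega((n/\log n)^{1/3})$.

Acharya, Das, and Orlitsky [3] determined the exponent. They proved that for large $n$,

$$0.3\,n^{1/3}\le\overline R(\mathcal I_\Phi^n)\le n^{1/3}\log^2n,\tag{1}$$

and that for a small constant $\epsilon$, about $0.025$ with their parameters,

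$$0.3\,n^{1/3}\le(1-\epsilon)\log M(\mathcal I_\Phi^n,\epsilon)\le\overline R(\mathcal I_\Phi^n)+h(\epsilon).\tag{2}$$

Their summary display omits the term $h(\epsilon)\le1$, but the inequality they prove [3, Eq. (1)] includes it.

Their upper bound passes to Poisson sampling and splits the probabilities into three ranges. Two ranges are treated with Elias codes and Poisson tail bounds. The third is binned geometrically and treated by a second-moment calculation on a sum over permutations. Their lower bound combines Poisson sampling, quadratically spaced means, and a binary error-correcting code.

Acharya, Das, Jafarpour, Orlitsky, and Suresh [2] later showed that $\overline R=O(n^{1/3}\log^{4/3}n)$, and bounded $\hat R$ with a larger power of the logarithm. Using coverings in KL divergence, Tang [15] brought the bound on $\hat R$ down to that on $\overline R$.

Geometric grids are also used in the study of profile maximum likelihood [4, 9]. Charikar, Shiragur, and Sidford [4, Lemmas 4.1 and 4.4] showed that excluding probabilities below $1/(2n^2)$ costs a constant factor in likelihood. They also showed that rounding down to a grid of ratio $1+\delta$ costs a factor of at most $e^{n\delta}$.

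### 1.4 New results

In Theorem 6 we prove that for every $n\ge2$,

$$\overline R(\mathcal I_\Phi^n)\le\hat R(\mathcal I_\Phi^n)\le1.5\,n^{1/3}\log^{4/3}n+4\log n+1.$$

In Theorem 9 we prove that for every fixed $\epsilon\in(0,1)$ and large $n$, both $\overline R(\mathcal I_\Phi^n)$ and $\log M(\mathcal I_\Phi^n,\epsilon)$ are at least $0.48\,n^{1/3}$. Together with Lemma 3, these give (1), and they give (2) for every fixed $0<\epsilon\le3/8$.

The order of the upper bound is already known [2, 15], and our contribution is the proof. It follows the two steps of [4], but shifts the grid at random. This lowers the rounding cost from $e^{n\delta}$ to $e^{n\delta^2/24}$, *for each individual sequence*. Such an inequality passes to profiles by summation. We therefore need no Poisson sampling, no ranges of probabilities, no auxiliary codes, no formula for profile probabilities, and no divergence estimate. The lower bound also works directly with samples of length $n$.

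Several ingredients are borrowed. The mixture over geometrically binned distributions is from [3]. The random shift is the *dither* of quantization theory [12]. The comparison of sampling with and without replacement is familiar from finite de Finetti theorems [6]. The lower bound applies Gilbert's greedy argument [8] to sorted vectors, and the idea of working on $k$ symbols and paying a factor $k!$ for their order goes back to [1, 14].

### 1.5 Outline

Section 2 states three standard facts, whose short proofs are in the Appendix. Section 3 proves the upper bound and Section 4 the lower bound. The only outside results we use are the inequalities of Jensen, Hoeffding, and Fano.

## 2 Preliminaries

### 2.1 Sampling

The first fact is a form of the Bretagnolle–Huber–Carol inequality [16].

**Lemma 1.** *Let $\mu\in\mathbb Z^k$ be the vector of symbol counts in $n$ independent draws from $p=(p_1,\dots,p_k)$. For every $r>0$,*

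$$\Pr(\|\mu-np\|_1\ge r)\le2^ke^{-r^2/(2n)}.$$

### 2.2 Redundancy

The next two facts bound redundancy from above and below.

**Lemma 2** (Domination). *Let $\mathcal Q$ be a finite collection of distributions. If $P(x)\le C\max_{Q\in\mathcal Q}Q(x)$ for all $P\in\mathcal P$ and all $x$, then $\hat R(\mathcal P)\le\log(C|\mathcal Q|)$.*

**Lemma 3** (Distinguishability). *For $0<\epsilon\le1/2$,*

$$(1-\epsilon)\log M(\mathcal P,\epsilon)\le\overline R(\mathcal P)+h(\epsilon).$$

## 3 Upper bound

Fix $n\ge2$ and $\delta>0$, and let

$$N\stackrel{\rm def}{=}n^2-1,\qquad K\stackrel{\rm def}{=}\left\lceil\frac{\ln N}{\delta}\right\rceil.$$

A *grid distribution* is obtained by taking at most $N$ symbols, giving each a weight from $\{1,e^\delta,\dots,e^{K\delta}\}$, and normalizing. Let $\mathcal Q$ be the collection of profile distributions induced by grid distributions. A member of $\mathcal Q$ is determined by the number of symbols of each weight, so

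$$\ln|\mathcal Q|\le(K+1)\ln(N+1)\le\frac{4\ln^2n}{\delta}+4\ln n.\tag{3}$$

We show in two steps that $\mathcal Q$ dominates $\mathcal I_\Phi^n$.

### 3.1 Resampling

The first step removes both infinite alphabets and tiny probabilities.

**Lemma 4.** *Let $\widehat P$ be the empirical distribution of $N$ independent draws from $P$. Then $P(\overline\varphi)\le2\,\mathbb E\,\widehat P(\overline\varphi)$ for every $\overline\varphi\in\Phi^n$.*

*Proof.* Call the draws $Y_1,\dots,Y_N$, and pick indices $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,N\}$. Given the draws, the sequence $Y_{I_1},\dots,Y_{I_n}$ is *i.i.d.* from $\widehat P$. It therefore has profile $\overline\varphi$ with probability $\mathbb E\,\widehat P(\overline\varphi)$. The indices are distinct with probability at least $1-\binom n2/N\ge1/2$, and given this event the same sequence is *i.i.d.* from $P$. ∎

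### 3.2 Random rounding

The second step moves an empirical distribution onto the grid.

**Lemma 5.** *If all probabilities of $P$ are multiples of $1/N$, then for every $\overline\varphi\in\Phi^n$,*

$$P(\overline\varphi)\le e^{n\delta^2/24}\max_{Q\in\mathcal Q}Q(\overline\varphi).$$

*Proof.* Let $p_1,p_2,\dots$ be the nonzero probabilities of $P$. There are at most $N$ of them. Draw a single $U$ uniformly from $[0,1)$ and set

$$u_i=\frac{\ln(Np_i)}{\delta}+U.$$

Since $0\le u_i<K+1$, the weights $e^{\delta\lfloor u_i\rfloor}$ define a random grid distribution $Q=(q_i)$.

Each centered rounding error $V_i=\lfloor u_i\rfloor-u_i+\frac12$ is uniform on $(-\frac12,\frac12]$. The weight of symbol $i$ is $p_ie^{\delta V_i}$ times the common factor $Ne^{\delta(U-1/2)}$, so

$$q_i=\frac{p_ie^{\delta V_i}}{Z},\qquad\text{where}\quad Z=\sum_jp_je^{\delta V_j}.$$

Comparing Taylor coefficients gives $\sinh(x)/x\le e^{x^2/6}$, and hence

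$$\mathbb EZ=\frac{\sinh(\delta/2)}{\delta/2}\le e^{\delta^2/24}.$$

As $\mathbb EV_i=0$, Jensen's inequality yields

$$\mathbb E\ln q_i=\ln p_i-\mathbb E\ln Z\ge\ln p_i-\frac{\delta^2}{24}.$$

By Jensen's inequality again, every length-$n$ sequence $\overline x$ over the support of $P$ satisfies

$$\mathbb E\,Q(\overline x)\ge\exp\Big(\sum_{t=1}^n\mathbb E\ln q_{x_t}\Big)\ge e^{-n\delta^2/24}P(\overline x).$$

Sum over the sequences with profile $\overline\varphi$, and bound $\mathbb E\,Q(\overline\varphi)$ by the maximum over $\mathcal Q$. ∎

Combining the two steps gives the upper bound.

**Theorem 6.** *For every $n\ge2$,*

$$\overline R(\mathcal I_\Phi^n)\le\hat R(\mathcal I_\Phi^n)\le1.5\,n^{1/3}\log^{4/3}n+4\log n+1.$$

*In particular, $\overline R(\mathcal I_\Phi^n)\le n^{1/3}\log^2n$ for sufficiently large $n$.*

*Proof.* Apply Lemma 5 to each realization of $\widehat P$ in Lemma 4. This gives the hypothesis of Lemma 2 with $C=2e^{n\delta^2/24}$. By (3),

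$$\hat R(\mathcal I_\Phi^n)\,\ln2\le\frac{n\delta^2}{24}+\frac{4\ln^2n}{\delta}+4\ln n+\ln2.$$

For $\delta=4n^{-1/3}\ln^{2/3}n$, the first two terms add up to $\frac53n^{1/3}\ln^{4/3}n$. Divide by $\ln2$ and use $\frac53(\ln2)^{1/3}<1.5$. ∎

## 4 Lower bound

We use profiles both as observations and as sources. For large $n$, let

$$k\stackrel{\rm def}{=}\lfloor n^{1/3}/4\rfloor,\qquad r\stackrel{\rm def}{=}\lceil\sqrt{2kn}\,\rceil.$$

Let $\Phi_k^n$ be the set of profiles in $\Phi^n$ with at most $k$ parts, written as non-increasing vectors of $k$ nonnegative integers. Each $c\in\Phi_k^n$ defines a distribution $c/n$ on $k$ symbols. For example, padded to four entries, the profile of *banana* is $(3,2,1,0)$ and defines the distribution $(\frac12,\frac13,\frac16,0)$.

Let $\mathcal C$ be a maximal subset of $\Phi_k^n$ whose pairwise $\ell_1$ distances are at least $2r$.

**Lemma 7.** *The profile distributions induced by $c/n$, for $c\in\mathcal C$, are distinct and $(2/e)^k$-distinguishable.*

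*Proof.* Decode the observed profile to a nearest point of $\mathcal C$. Profiles with more than $k$ parts do not occur and may be decoded arbitrarily.

Suppose the source is $c/n$, and let $\mu$ be the vector of counts. The profile $\overline\varphi$ is $\mu$ sorted. Whenever $a\ge b$ and $x\ge y$,

$$|x-a|+|y-b|\le|y-a|+|x-b|.$$

So swapping two out-of-order entries of $\mu$ never increases its distance from the sorted vector $c$. It follows that $\|\overline\varphi-c\|_1\le\|\mu-c\|_1$.

A decoding error thus requires $\|\mu-c\|_1\ge r$, which by Lemma 1 has probability at most $(2/e)^k$. This is below $1/2$ for large $n$, so the profile distributions are also distinct. ∎

**Lemma 8.** *For sufficiently large $n$, $\log|\mathcal C|\ge0.485\,n^{1/3}$.*

*Proof.* There are $\binom{n+k-1}{k-1}\ge n^{k-1}/(k-1)!$ vectors of $k$ nonnegative integers with sum $n$. At most $k!$ of them sort to any one profile, so

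$$|\Phi_k^n|\ge\frac{n^{k-1}}{k!\,(k-1)!}.$$

By maximality, the $\ell_1$ balls of radius $2r$ around the points of $\mathcal C$ cover $\Phi_k^n$. Choosing signs and absolute values separately shows that each ball has at most $2^k\binom{2r+k}{k}\le(4r+2k)^k/k!$ integer points. Since $\ln(k-1)!\le\int_1^k\ln x\,dx$, we have $(k-1)!\le e(k/e)^k$. Therefore

$$|\mathcal C|\ge\frac{n^{k-1}}{(k-1)!\,(4r+2k)^k}\ge\frac1{en}\left(\frac{en}{k(4r+2k)}\right)^k.$$

Our choice of $k$ and $r$ gives $k(4r+2k)\sim n/\sqrt2$. Hence $\log|\mathcal C|\ge\big(\frac14\log(e\sqrt2)-o(1)\big)n^{1/3}$, and $\frac14\log(e\sqrt2)=0.4856\ldots$ ∎

These two lemmas give the lower bound.

**Theorem 9.** *For every fixed $\epsilon\in(0,1)$ and sufficiently large $n$,*

$$\log M(\mathcal I_\Phi^n,\epsilon)\ge0.48\,n^{1/3}\qquad\text{and}\qquad\overline R(\mathcal I_\Phi^n)\ge0.48\,n^{1/3}.$$

*Proof.* Since $(2/e)^k\to0$, Lemmas 7 and 8 give the first bound. Lemma 3, applied with error $(2/e)^k$, gives $\overline R(\mathcal I_\Phi^n)\ge(1-o(1))\,0.485\,n^{1/3}-1$, and the second bound follows. ∎

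## Appendix

**Proof of Lemma 1.** We have $\|\mu-np\|_1=\max_{s\in\{\pm1\}^k}s\cdot(\mu-np)$. For fixed $s$, the quantity $s\cdot\mu$ is a sum of $n$ independent $\pm1$-valued variables, and its mean is $s\cdot np$. By Hoeffding's inequality [10], such a sum exceeds its mean by $r$ or more with probability at most $e^{-r^2/(2n)}$. Take a union bound over $s$. ∎

**Proof of Lemma 2.** The average $Q^*$ of the members of $\mathcal Q$ satisfies $P(x)\le C|\mathcal Q|\,Q^*(x)$ for all $P\in\mathcal P$ and all $x$. ∎

**Proof of Lemma 3.** Let $P_1,\dots,P_M$ be $\epsilon$-distinguishable, with average $P^*$. Draw $J$ uniformly from $\{1,\dots,M\}$, and then draw $X$ from $P_J$. For every $Q$,

$$\max_jD(P_j\|Q)\ge\frac1M\sum_jD(P_j\|Q)=I(J;X)+D(P^*\|Q)\ge\log M-H(J\mid X).$$

Since $J$ can be recovered from $X$ with error probability at most $\epsilon\le1/2$, Fano's inequality [5] gives $H(J\mid X)\le h(\epsilon)+\epsilon\log M$. ∎
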